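\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OP}{O_{\Prob}}
\newcommand{\law}{\overset{\mbox{\rm\scriptsize law}}{=}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Lattices of Haar orthogonal matrices]
{The characteristic polynomial of a lattice of Haar orthogonal matrices:\\
universality near $1$ in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}[c]{0.85\linewidth}
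\footnotesize
{\sc Abstract.}
At each site of the torus $(\ZZ/L\ZZ)^d$, let an independent Haar element of $O(2dW)$ scatter the $W$ amplitudes arriving from each neighbour. This defines an orthogonal matrix $U$ of range one and size $N=2dWL^d$. Fix any $d\ge3$ and $W\ge1$, and let $L\to\infty$. We prove that the eigenvalues of $U$ at distance $O(1/N)$ from $1$, and its characteristic polynomial on this scale, have after normalization the same limit law as under the Haar measure of $O(N)$. No small parameter is needed. Points of the circle at a fixed distance from $\pm1$ are not treated. The proof multiplies $U$ by one reflection. In the limit this acts on the spectrum as a Markov chain, whose invariant law is determined by the density of points (Sections 2 and 3). The required estimates come from an equality in law which relates the resolvent of $U$ to a random walk in Dirichlet environment (Section 4).
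\end{minipage}
\end{center}
\vspace{0.4cm}

\begin{center}
\begin{minipage}[c]{0.85\linewidth}
\footnotesize
{\sc R\'esum\'e.}
Des matrices de Haar ind\'ependantes de $O(2dW)$, plac\'ees aux sites du tore $(\ZZ/L\ZZ)^d$, d\'efinissent une matrice orthogonale de port\'ee un et de taille $N$. Pour $d\ge3$ et $W\ge1$ fix\'es, nous montrons que ses valeurs propres \`a distance $O(1/N)$ de $1$, et son polyn\^ome caract\'eristique \`a cette \'echelle, ont apr\`es normalisation la m\^eme loi limite que sous la mesure de Haar de $O(N)$. La preuve repose sur l'action d'une seule r\'eflexion et sur une \'egalit\'e en loi avec une marche al\'eatoire en environnement de Dirichlet.
\end{minipage}
\end{center}
\vspace{0.8cm}

Throughout, $\Rightarrow$ is convergence in law, $\OP(1)$ is a sequence bounded in probability, and $C$ is a constant independent of the size of the matrix. We write $\delta_e$ for the basis vectors of $\RR^N$, and $R_e$ for the reflection which changes the sign of the coordinate $e$.

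\section{Two limit theorems, examples}

\subsection{The lattice model.}
Fix integers $d\ge3$ and $W\ge1$. The torus $(\ZZ/L\ZZ)^d$, $L\ge3$, has $n=L^d$ sites. Join each ordered pair of neighbours by $W$ directed edges, called channels. A channel $e$ goes from $\underline e$ to $\overline e$. Each site has $m=2dW$ incoming and $m$ outgoing channels, and there are $N=mn$ channels in all.

Let the $O_x$ be independent Haar elements of $O(m)$, one for each site. The rows of $O_x$ are indexed by the channels leaving $x$, and its columns by those entering $x$. Define $U\in O(N)$ by
\begin{equation}\label{model}
U_{ee'}=(O_x)_{ee'}\quad\text{if }\underline e=\overline{e'}=x,
\qquad U_{ee'}=0\quad\text{if }\underline e\ne\overline{e'}.
\end{equation}
Thus $U=\Pi G$, where $\Pi$ is a fixed permutation matrix and $G$ is a Haar element of the compact group $O(m)^n$. Each sign of $\det U$ has probability $1/2$.

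Consider an orthogonal matrix of even size $N$ and determinant $(-1)^\eps$, $\eps\in\{0,1\}$. Its spectrum consists of pairs $\ee^{\pm\ii\theta_j}$ with $0\le\theta_1\le\dots\le\theta_{N/2-\eps}\le\pi$, together with $1$ and $-1$ if $\eps=1$. Let $\psi_j$ be a unit eigenvector for $\ee^{\ii\theta_j}$. Finally, let $\xi_1<\xi_2<\cdots$ be the points of the determinantal process on $(0,\infty)$ with kernel
\begin{equation}\label{kernel}
\frac{\sin\pi(\xi-\xi')}{\pi(\xi-\xi')}+(-1)^\eps\,\frac{\sin\pi(\xi+\xi')}{\pi(\xi+\xi')}.
\end{equation}
These are the two orthogonal limits of Katz and Sarnak (\cite{KS}).

\begin{thm}\label{main}
Fix $d\ge3$ and $W\ge1$, and let $U$ be given by \eqref{model}. There are a constant $\lambda\ge1$ and a positive random variable $\eta$ of mean one, depending only on $d$ and $W$, with the following property. Conditionally on $\det U=(-1)^\eps$, the three convergences below hold jointly as $L\to\infty$.
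\begin{enumerate}
\item In the sense of finite-dimensional distributions,
$$\Big(\frac{\lambda N\theta_j}{2\pi}\Big)_{j\ge1}\Rightarrow(\xi_j)_{j\ge1}.$$
\item For the topology of locally uniform convergence in $z\in\mathbb C$,
$$\ee^{(z-1)/(2\lambda)}\,
\frac{\det(\Id-\ee^{-z/(\lambda N)}U)}{\det(\Id-\ee^{-1/(\lambda N)}U)}
\Rightarrow z^\eps\prod_{j\ge1}\frac{z^2+4\pi^2\xi_j^2}{1+4\pi^2\xi_j^2}.$$
\item If $e$ is a uniform coordinate independent of $U$, then, in the sense of finite-dimensional distributions,
$$\big(N|\psi_j(e)|^2\big)_{j\ge1}\Rightarrow(\eta E_j)_{j\ge1}.$$
The $E_j$ are standard exponential variables, and $\eta,(\xi_j)_{j\ge1},E_1,E_2,\dots$ are independent.
\end{enumerate}
\end{thm}

The constant $\lambda$ is given by \eqref{lambda} below. Since $-U\law U$, the point $-1$ behaves as the point $1$. The theorem says nothing about the spectrum at a fixed distance from $\pm1$, nor about $d\le2$.

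\begin{rem}
The matrix \eqref{model} is a network model in the sense of Chalker and Coddington (\cite{CC}), in the symmetry class D of \cite{AZ}. Physical arguments and simulations predict that such networks are metallic, already in the plane (\cite{Thermal}). A metal is expected to have random matrix statistics when its volume grows and all its local parameters stay fixed.

The universality theorems for band matrices (\cite{YY}, \cite{DYYY}) need a band width which grows as a power of $L$. The one in \cite{Weak} concerns a finite-volume, weak-disorder regime of the Anderson model. These results cover bulk energies, which ours does not. At fixed small disorder and for $d\ge3$, the preprint \cite{AC} obtains absolutely continuous spectrum, a statement on the spectral type. We know of no earlier proof of random matrix eigenvalue statistics for an operator of fixed range, with independent disorder of fixed strength, on a lattice of fixed dimension.
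\end{rem}

\subsection{The general criterion.}
Bourgade, Nikeghbali and Rouault (\cite{BNR}, after \cite{BHNY}) find the law of $\det(\Id-G)$ by removing from $G$ one reflection at a time. The permutation $\Pi$ destroys this recursion, but the law of $U$ is still invariant under the reflections $R_e$. In the limit this is enough, provided one controls the number of eigenvalues near $1$ and a single random vector.

For $U\in O(N)$, let $t_1\le\dots\le t_N$ be the singular values of $N(\Id-U)$. For $s>0$, define $y_s\in(0,1)$ by
$$N(1-y_s)=s\sqrt{y_s}.$$
The \emph{histogram} of a nonzero vector $u\in\RR^N$ is the empirical distribution of the $N$ numbers $\sqrt N u_e/|u|$.

\begin{thm}\label{criterion}
Let $U\in O(N)$ be random, with $N\to\infty$ along a sequence of even integers. Assume the following.
\begin{enumerate}
\item[(a)] $R_eU\law U$ for every $e$.
\item[(b)] $\E\,\#\{i:t_i\le s\}\le Cs$ for all $s\ge1$.
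\item[(c)] If $c$ is a standard Gaussian vector independent of $U$, the histogram of $(\Id-y_1U)^{-1}c$ converges weakly, in probability, to a deterministic law $\zeta$.
\end{enumerate}
Then $\zeta$ is the law of $\sqrt\eta\,\mathcal N$, where $\eta>0$ and $\mathcal N$ is an independent standard normal variable. There is a unique $\lambda>0$ such that $\lambda\eta\law(\lambda\eta)^{-1}$. The three convergences of Theorem \ref{main} hold with these $\lambda$ and $\eta$.
\end{thm}

\subsection{Examples: the orthogonal group, signed permutations.}\label{examples}
Let $U$ be Haar distributed on $O(N)$, $N$ even. Condition (a) is clear. The vector in (c) has a uniform direction, so (c) holds with $\zeta$ standard normal, and $\eta=\lambda=1$. Given $\eps$, the $\theta_j$ form a determinantal process with kernel
$$\frac1{2\pi}\big(D(\theta-\theta')+(-1)^\eps D(\theta+\theta')\big),
\qquad D(\theta)=\frac{\sin((N-1)\theta/2)}{\sin(\theta/2)}$$
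(see \cite{KS}). This gives (b), and also the classical convergence of $(N\theta_j/2\pi)_j$ to the process \eqref{kernel}. We shall use this example to identify the limit in Theorem \ref{criterion}. For the limits of characteristic polynomials on the classical groups, see \cite{CHNNR}.

A uniform signed permutation matrix, the real analogue of the second example of \cite{BNR}, also satisfies (a). But each of its cycles contributes an eigenvalue $1$ with probability $1/2$, and there are about $\log N$ cycles. So (a) alone does not suffice.

\section{Random compressions as a Markov chain}

\subsection{The chain.}
Let $\X$ be the set of nondecreasing sequences $t=(t_i)_{i\ge1}$ in $[0,\infty]$ such that $((1+t_i^2)^{-1})_i\in\ell^1$, with the distance inherited from $\ell^1$. Finite lists are completed by $\infty$. The space $\X$ is complete and separable. A subset is relatively compact if and only if $\sum_{i>J}(1+t_i^2)^{-1}\to0$ uniformly on it. For $s>0$ and a real sequence $g$, put
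$$Z_t(s)=\prod_i\Big(\frac{s^2+t_i^2}{1+t_i^2}\Big)^{1/2},
\qquad F_{t,g}(s)=\sum_i\frac{s\,g_i^2}{s^2+t_i^2},$$
where infinite terms of $t$ are omitted. The map $t\mapsto Z_t(s)$ is continuous. The function $Z_t$ determines $t$, because $Z_t^2$ extends to an entire function with zeros $\pm\ii t_i$.

We use the two disjoint closed subsets
$$\X_0=\{(w_1,w_1,w_2,w_2,\dots)\},\qquad\X_1=\{(0,w_1,w_1,w_2,w_2,\dots)\}.$$
Their elements with finitely many finite terms are the lists of singular values of real antisymmetric matrices $A$, and then $Z_t(s)=\det(s-A)/\det(1-A)$. Let $Y$ be a matrix with independent columns, and let $A'$ be the compression of $A$ to the orthogonal complement of these columns. Jacobi's formula for complementary minors reads
\begin{equation}\label{jacobi}
\det(s-A')=\det(s-A)\,\frac{\det(Y^T(s-A)^{-1}Y)}{\det(Y^TY)}.
\end{equation}

\begin{lem}\label{step}
Let $t\in\X_\eps$ with $t_1<\infty$, and let the $g_i$ be independent standard normal variables. Almost surely there is a unique $t'\in\X_{1-\eps}$ such that
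\begin{equation}\label{chain}
Z_{t'}(s)=Z_t(s)\,\frac{F_{t,g}(s)}{F_{t,g}(1)},\qquad s>0.
\end{equation}
It has the following properties.
\begin{enumerate}
\item $t_{i-1}\le t_i'\le t_{i+1}$, where $t_0=0$.
\item The map $t\mapsto t'$ is continuous in probability.
\item For the same $g$, this map commutes with dilations. It preserves the coordinatewise order among the elements of $\X_\eps$ whose terms are all finite.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $t$ comes from a matrix $A$, with $A^TA=\mathrm{diag}(t_i^2)$. The symmetric part of $(s-A)^{-1}$ is $s(s^2+A^TA)^{-1}$. By \eqref{jacobi}, the singular values of the compression of $A$ to $g^\perp$ satisfy \eqref{chain}. Cauchy's interlacing theorem for $\ii A$ gives (1).

Let $\gamma_j$ be the sum of the two $g_i^2$ attached to $w_j$. If $\eps=1$, add $w_0=0$ and $\gamma_0=g_1^2$. By \eqref{chain}, the numbers $(w_j')^2$, $j\ge1$, are the eigenvalues of the compression of $\mathrm{diag}(w_j^2)$ to the hyperplane orthogonal to $(\sqrt{\gamma_j})_j$. The min-max principle then gives the homogeneity and monotonicity in (3), for matrices of a given size.

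Now let $t^k\to t$ in $\X_\eps$, and suppose that each $(t^k)'$ exists and satisfies (1). These sequences lie in a deterministic compact set. Moreover $F_{t^k,g}(s)\to F_{t,g}(s)$ in $L^1$, since $s/(s^2+t_i^2)$ is a Lipschitz function of $(1+t_i^2)^{-1}$. Every subsequence has a further subsequence along which this convergence is almost sure for all rational $s$. Along it, every limit point of $(t^k)'$ solves \eqref{chain}, so $(t^k)'$ converges to the unique solution. Applied to the truncations of $t$, this proves existence, (1) and (3). Applied to an arbitrary sequence $t^k$, it proves (2).
\end{proof}

We write $\Q$ for the Markov kernel which sends $t$ to the law of $t'$.

\begin{rem}
For finite matrices, $\Q$ is the transition between successive minors of an orthogonally invariant antisymmetric matrix (see \cite{FN}). Najnudel and Vir\'ag (\cite{NV}) study the analogous chain on the whole line, and show that it preserves the sine processes. What we need is a converse.
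\end{rem}

\subsection{Uniqueness of the invariant law.}

\begin{prop}\label{unique}
There is at most one law $\nu$ on $\X_0$ such that $\nu\Q^2=\nu$ and $t_i/i\to\pi$ almost surely.
\end{prop}

\begin{proof}
Let $t\sim\nu$. For even $k\ge2$, put $t^{[k]}=(t_{k+i})_{i\ge1}$. We first show that the chain forgets the removal of these $k$ terms:
\begin{equation}\label{forget}
\mathrm{Law}(t^{[k]})\,\Q^T\Rightarrow\nu\qquad\text{as }T\to\infty,\ T\text{ even}.
\end{equation}
Let $b^T$ have the law on the left. Let $a^T\sim\nu$ be the chain started from $t$, after $T+k$ steps. As $t^{[k]}\ge t$, Lemma \ref{step} shows that $b^T$ dominates a sequence of law $\nu$. Hence $(b^T)$ is tight.

Replace $t_i$ by $\infty$ for $i>M$, where $M=M(T)>T+k$ is even. By Lemma \ref{step}(2), we can take $M$ so large that the laws of $a^T$ and $b^T$ move by at most $1/T$ in Prokhorov distance. It is enough to treat these modified laws.

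Now $t$ comes from a matrix $A_0\oplus A_1$, where $A_0$ has singular values $t_1,\dots,t_k$. We obtain $a^T$ by compressing this matrix to the orthogonal complement of the columns of an $M\times(T+k)$ standard Gaussian matrix. Multiply the latter on the right by a suitable orthogonal matrix, depending only on its first $k$ rows. The span of its columns is unchanged, and it becomes
$$\begin{pmatrix}B&0\\Y_1&Y_2\end{pmatrix}.$$
Here $B$ is $k\times k$, and $Y_1,Y_2$ are standard Gaussian matrices, independent of each other and of $(t,B)$. Since $BB^T/(T+k)\to\Id$, we have $\|B^{-1}\|\to0$ in probability.

Compress first with respect to the last $T$ columns. This gives $A_0\oplus A_2$, and we may take for $b^T$ the singular values of $A_2$. The projection $Y$ of $Y_1$ on the space of $A_2$ is conditionally standard Gaussian. Formula \eqref{jacobi} for the remaining $k$ columns gives
$$\frac{Z_{a^T}(s)}{Z_{b^T}(s)}=\frac{\Delta(s)}{\Delta(1)},\qquad
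\Delta(s)=\det\big(\Id_k+B^{-1}(s-A_0)(B^{T})^{-1}\,Y^T(s-A_2)^{-1}Y\big).$$
Given $A_2$, the entries of $Y^T(s-A_2)^{-1}Y$ have second moments at most $s^2h^2+2h$, where $h=\sum_i(s^2+(b_i^T)^2)^{-1}$. By tightness $h=\OP(1)$. Also $\|A_0\|=t_k$ does not depend on $T$. So $\Delta(s)\to1$ in probability for every $s>0$. Any limit $(a,b)$ of $(a^T,b^T)$ therefore satisfies $Z_a=Z_b$, that is $a=b$. This proves \eqref{forget}.

Let $\hat\nu$ be a second such law, and let $\hat t\sim\hat\nu$ be independent of $t$. Given $\delta>0$, choose an even $k$ such that $t^{[k]}\le(1+\delta)\hat t^{[k]}$ with probability at least $1-\delta$. Run the two chains from $t^{[k]}$ and $\hat t^{[k]}$ with the same Gaussian variables. The inequality persists, by Lemma \ref{step}(3). So \eqref{forget} gives
$$\E\,\varphi(t)\le\E\,\varphi((1+\delta)\hat t\,)+\delta$$
for every continuous nondecreasing function $\varphi$ of finitely many coordinates, with values in $[0,1]$. Let $\delta\to0$, and then exchange $\nu$ and $\hat\nu$. As these functions determine a law, $\nu=\hat\nu$.
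\end{proof}

\section{One reflection, consequences}

This section proves Theorem \ref{criterion}.

\subsection{A pair of spectra.}\label{pair}
In this subsection we use only (a) and (b). Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of real eigenvectors of $(\Id-U)^T(\Id-U)$. We order it as the $t_i$, and choose it as a measurable function of $U$. For $y=y_s$,
\begin{equation}\label{sing}
(\Id-yU)^T(\Id-yU)\,\phi_i=yN^{-2}(s^2+t_i^2)\,\phi_i.
\end{equation}
Let $e$ be a uniform coordinate independent of $U$. Put $X_i=\sqrt N\phi_i(e)$ for $i\le N$, and $X_i=0$ for $i>N$. Then
\begin{equation}\label{ortho}
\E[X_iX_j\mid U]=\mathbf 1_{i=j},\qquad i,j\le N.
\end{equation}
The symmetric part of $(\Id+yU)(\Id-yU)^{-1}$ is $1-y^2$ times the inverse of the matrix in \eqref{sing}. As $R_eU-U$ has rank one,
\begin{equation}\label{K}
K_e(s):=\frac{\det(\Id-yR_eU)}{\det(\Id-yU)}
=\Big(\frac{\Id+yU}{\Id-yU}\Big)_{ee}=\frac{1+y}{\sqrt y}\,F_{t,X}(s).
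\end{equation}
Primes will denote the same objects for $U'=R_eU$. By (a), $(U',e)\law(U,e)$. By \eqref{sing} and \eqref{K},
$$K_e(s)K_e'(s)=1,\qquad Z_{t'}(s)K_e(1)=Z_t(s)K_e(s).$$
The singular values satisfy $t_{i-1}\le t_i'\le t_{i+1}$, since the perturbation has rank one.

Let $S=\sum_i(1+t_i)^{-3/2}$. By (b), $\E S\le C$. As $t$ is nondecreasing, $(1+t_i^2)^{-1}\le2(S/i)^{4/3}$. Hence $(t,X,t',X')$ is tight in $(\X\times\RR^{\mathbb N})^2$. Fix a subsequence along which it converges in law, jointly with $\eps$. We keep the same letters for the limit. Then $t\in\X_\eps$, $t'\in\X_{1-\eps}$ and $(t,X)\law(t',X')$. In particular $\eps$ is uniform on $\{0,1\}$.

By \eqref{ortho}, the terms $i>J$ of $F_{t,X}(s)$ have conditional mean $\sum_{i>J}s/(s^2+t_i^2)$. This tends to $0$ in probability as $J\to\infty$, uniformly in $N$. So $F_{t,X}(s)$ and $F_{t',X'}(s)$ also converge jointly to their finite limiting values. In the limit, almost surely and for all $s>0$,
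\begin{equation}\label{limit}
4F_{t,X}(s)F_{t',X'}(s)=1,\qquad
Z_{t'}(s)=Z_t(s)\frac{F_{t,X}(s)}{F_{t,X}(1)},\qquad t_{i-1}\le t_i'\le t_{i+1}.
\end{equation}
If $t$ had only finitely many finite terms, so would $t'$. The product in the first relation would then tend to $0$ as $s\to\infty$. So all terms of $t$ are finite. The subsequence being arbitrary, we have before the limit
\begin{equation}\label{tJ}
t_J=\OP(1)\qquad\text{for each fixed }J.
\end{equation}

\subsection{The weights are Gaussian.}

\begin{lem}\label{gauss}
In the limit, $X=\sqrt\eta\,g$, where $\eta>0$, the $g_i$ are independent standard normal variables, and $t,\eta,g$ are independent. The law of $\sqrt\eta\,g_1$ is $\zeta$.
\end{lem}

\begin{proof}
We argue before the limit. Fix $r>0$ and put
$$\chi_U(a)=\E\big[\ee^{\ii r\langle a,X\rangle}\mid U\big],\qquad a\in\RR^N.$$
By \eqref{ortho}, this function is $r$-Lipschitz. By \eqref{sing} and the normality of $U$, the vector in (c) can be written
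\begin{equation}\label{expand}
(\Id-y_1U)^{-1}c=\frac N{\sqrt{y_1}}\sum_ib_i\phi_i,
\end{equation}
where, given $U$, the $b_i$ are independent centred normal variables of variances $(1+t_i^2)^{-1}$. So (c) gives $\chi_U(b/|b|)\to\hat\zeta(r)$ in probability, where $\hat\zeta$ is the characteristic function of $\zeta$.

Fix a unit vector $a$ supported on the first $J$ coordinates, and fix $\delta,h>0$. Suppose that $t_J\le h$ and $S\le h$. Given $U$, we have $\sum_{i>J}b_i^2\le4h$ with probability at least $1/2$. Independently, for any fixed $M$, the vector $(b_i)_{i\le J}$ lies within distance $1$ of $Ma$ with a probability which is bounded below. Take $M$ large. It follows that
$$\Prob\big(\,\big|b/|b|-a\big|\le\delta\mid U\big)\ge p>0,$$
where $p$ depends only on $J,h,\delta$. Therefore
$$p\,\Prob\big(|\chi_U(a)-\hat\zeta(r)|>2r\delta,\ t_J\le h,\ S\le h\big)
\le\Prob\big(|\chi_U(b/|b|)-\hat\zeta(r)|>r\delta\big)\to0.$$
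By \eqref{tJ} and $\E S\le C$, we conclude that $\chi_U(a)\to\hat\zeta(r)$ in probability.

In the limit, $X$ is thus independent of $t$, and $\E\,\ee^{\ii\langle a,X\rangle}=\hat\zeta(|a|)$ for every finitely supported $a$. By Schoenberg's theorem (\cite{Sch}), an infinite sequence whose finite-dimensional laws are rotation invariant is a scale mixture of standard Gaussian sequences. Its variance is $\eta=\lim_k k^{-1}\sum_{i\le k}X_i^2$. The first relation of \eqref{limit} excludes $X=0$, so $\eta>0$.
\end{proof}

The law of $\eta$ does not depend on the subsequence, since $\hat\zeta(r)=\E\,\ee^{-r^2\eta/2}$. The lemma also gives $X'=\sqrt{\eta'}g'$, with $\eta'\law\eta$ independent of $t'$.

\subsection{The density is deterministic.}

\begin{lem}\label{density}
There is a unique constant $\lambda>0$ such that $\lambda\eta\law(\lambda\eta)^{-1}$. In the limit, $\lambda t_i/i\to\pi$ almost surely.
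\end{lem}

\begin{proof}
Put $H_t(s)=\sum_is/(s^2+t_i^2)$. By (b) and Fatou's lemma, $\E H_t(s)\le C$ for $s\ge1$. Given $t$, the variable $F_{t,g}(s)$ has mean $H_t(s)$ and variance at most $2H_t(s)/s$. Hence $F_{t,g}(k^2)-H_t(k^2)\to0$ almost surely as $k\to\infty$, and likewise for $t',g'$. Interlacing gives $|H_t(s)-H_{t'}(s)|\le1/s$. The first relation of \eqref{limit} now yields
$$2H_t(k^2)\longrightarrow\lambda:=(\eta\eta')^{-1/2}.$$
As $sH_t(s)$ is nondecreasing, $2H_t(s)\to\lambda$ when $s\to\infty$. We apply the Tauberian theorem for Stieltjes transforms (\cite{BGT}, Theorem 1.7.4) to the counting measure of the $t_i^2$. It gives $\#\{i:t_i\le s\}\sim\lambda s/\pi$, that is $\lambda t_i/i\to\pi$.

So far $\lambda$ is random. It is a function of $t$, and by interlacing also a function of $t'$. It is therefore independent of $\eta$, and also independent of $\eta'$. Condition on $\lambda$ in the identity $\log\eta'=-2\log\lambda-\log\eta$. We find that the law of $\log\eta$ is symmetric about $-\log\lambda$, for almost every value of $\lambda$. A probability measure on $\RR$ has at most one centre of symmetry, and the lemma follows.
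\end{proof}

\subsection{End of the proof of Theorem \ref{criterion}.}
Let $\nu_\eps$ be the limiting law of $\lambda t$ given $\eps$. By Lemma \ref{gauss}, the second relation of \eqref{limit} is exactly \eqref{chain}. Since $t'\law t$ and $\Q$ commutes with dilations,
$$\nu_0\Q=\nu_1,\qquad\nu_1\Q=\nu_0.$$
By Lemma \ref{density} and Proposition \ref{unique}, the laws $\nu_0$ and $\nu_1$ depend neither on the subsequence nor on the model. So they are those of the orthogonal group (Subsection \ref{examples}), for which $w_j=2\pi\xi_j$.

Before the limit, $t_{2j+\eps}=2N\sin(\theta_j/2)$. This gives convergence (1). With probability tending to one, $\theta_j$ is then a simple eigenangle in $(0,\pi)$, and
$$2N|\psi_j(e)|^2=X_{2j-1+\eps}^2+X_{2j+\eps}^2.$$
So (3) follows from Lemma \ref{gauss}. Finally, put $\tau=z/(2\lambda N)$. Then
$$\ee^{N\tau}\det(\Id-\ee^{-2\tau}U)
=(2\sinh2\tau)^\eps\prod_j\frac{(2N\sinh\tau)^2+t_{2j+\eps}^2}{N^2}.$$
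Divide by the value at $z=1$, and note that $2N\sinh\tau\to z/\lambda$. Convergence of $t$ in $\X$ implies locally uniform convergence of the resulting product. This gives (2).\qed

\section{Resolvents as random walks}

It remains to check (b) and (c) for the lattice model.

\subsection{An equality in law.}
Let $V=\bigoplus_xV_x$ be a finite orthogonal sum of Euclidean spaces. Let $G=\bigoplus_xG_x$ be a Haar element of $\prod_xO(V_x)$, and let the $\sigma_x\in V_x$ be independent uniform unit vectors. Define the $1$-Lipschitz map
$$\Sigma(u)=(|u_x|\,\sigma_x)_x.$$
For each fixed $u$ we have $Gu\law\Sigma(u)$. The same replacement is legitimate in a fixed point equation.

\begin{thm}\label{equality}
Let $A$ be a real linear map of $V$ with $\|A\|<1$, and let $c\in V$. The unique solutions of
$$u=c+AGu,\qquad\tilde u=c+A\Sigma(\tilde u)$$
have the same law.
\end{thm}

\begin{proof}
Both solutions are $(1-\|A\|)^{-1}$-Lipschitz functions of $c$. So it suffices to treat an independent random $c$ with a density $p$. As $\det(\Id-AG)>0$, the density of $u$ at a point $v$ is
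$$\E\big[p(v-AGv)\det(\Id-AG)\big].$$
Assume that all the $v_x$ are nonzero, and put $\tau_x=v_x/|v_x|$. We may realize $\sigma_x$ as $G_x\tau_x$, so that $Gv=\Sigma(v)$.

As in Theorem 1.1 of \cite{BNR}, the law of $G$ given $\sigma$ is invariant under right multiplication by the stabilizer of the $\tau_x$. Complete each $\tau_x$ into an orthonormal basis of $V_x$. The stabilizer contains the reflection of each added basis vector. We may thus multiply the corresponding columns of $G$ by independent uniform signs. A determinant is affine in each column, so averaging over the signs replaces these columns of $G$ by $0$. Hence
$$\E[\det(\Id-AG)\mid\sigma]=\det\Big(\Id-A\bigoplus_x\sigma_x\tau_x^T\Big).$$
This is the Jacobian of $v\mapsto v-A\Sigma(v)$, and it is positive. That map is a bi-Lipschitz bijection of $V$, smooth outside a null set. By a change of variables, the density above is therefore that of $\tilde u$.
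\end{proof}

For the lattice, $V_x$ is spanned by the channels entering $x$. We index the coordinates of $\Pi\sigma_x$ by the channels leaving $x$, and call them $\sigma_e$. Then $U$ is replaced by the map
$$\Psi(u)_e=\sigma_e\,|u_{\underline e}|.$$
On the squares $u_e^2$, this map acts as the random walk which leaves $\underline e$ through $e$ with probability $\sigma_e^2$. The transition matrix of this walk on the sites is
$$P_{xz}=\sum_{e:\,x\to z}\sigma_e^2.$$
Its rows are independent Dirichlet vectors, with all parameters equal to $W/2$. Let $\rho$ be its invariant measure, normalized by $\sum_x\rho_x=n$.

\begin{rem}
For symplectic networks, certain averaged Green functions are known to be given by classical walks (\cite{BCC}, \cite{Cardy}). Theorem \ref{equality} is a counterpart for the orthogonal group, which gives the whole law of one vector.
\end{rem}

\subsection{A result by Sabot, and two estimates.}

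\begin{thm}[Sabot \cite{Sab11}; see \cite{ST}, Lemma 3 and (3.5)]\label{sabot}
Give positive weights $\alpha_{xz}$ to the edges of a finite strongly connected directed graph. Assume that the total weights entering and leaving each vertex $x$ have a common value $\alpha_x$. Let $P$ have independent Dirichlet rows with these parameters, and let $\rho$ be its invariant measure. Then $\check P_{zx}=\rho_xP_{xz}/\rho_z$ has independent Dirichlet rows, with the reversed weights. In particular, the probability that the walk from $x$ first returns through the edge $(z,x)$ is a beta variable with parameters $\alpha_{zx}$ and $\alpha_x-\alpha_{zx}$.
\end{thm}

A flow on the torus is an antisymmetric function $I_{xz}$ of neighbouring sites, and its divergence is $\sum_zI_{xz}$. If $\sum_xb_x=0$, the electrical current with divergence $b$ satisfies
\begin{equation}\label{energy}
\sum_{x,z}I_{xz}^2=\frac1n\sum_{k\ne0}\frac{|\hat b(k)|^2}{\sum_{j=1}^d(1-\cos k_j)},
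\qquad\hat b(k)=\sum_xb_x\ee^{\ii k\cdot x},
\end{equation}
where $k$ runs over the dual torus. The singularity $|k|^{-2}$ is integrable because $d\ge3$.

Let $q(x,z)$ be the probability, given $P$, that the walk from $x$ reaches $z$ before it returns to $x$. Put $q(x,x)=1$. The first bound below follows Sabot's method (\cite{Sab11}, \cite{Sab13}).

\begin{lem}\label{moments}
Uniformly in $L$, $x$, $z$, $e$ and $s\ge1$,
$$\E\,q(x,z)^{-5/4}\le C,\qquad\E\,\rho_x^{\pm5/4}\le C,\qquad\E\,K_e(s)^{5/4}\le C.$$
\end{lem}

\begin{proof}
Let $x\ne z$, and let $I$ be the unit current from $x$ to $z$. Its energy is bounded, by \eqref{energy}. No current enters $x$ or leaves $z$. By reciprocity and the maximum principle, $|I_{ab}|$ is at most the effective resistance between the neighbours $a$ and $b$. By Foster's theorem, this resistance is $(n-1)/(dn)\le1/3$. Let $I^+$ be the positive part of $I$.

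Give the edge $(a,b)$ the weight $W/2+21I^+_{ab}$. Add a vertex $\partial$, and edges $(z,\partial)$ and $(\partial,x)$ of weight $21$. These weights satisfy the assumption of Theorem \ref{sabot}. Write $\E'$ for the corresponding expectation. A first return to $x$ through $\partial$ forces a visit to $z$. So, for the new weights, $q=q(x,z)$ dominates a beta variable with parameters $21$ and $dW$. Hence $\E'q^{-20}\le C$.

The variable $q$ depends only on the rows of the sites other than $z$. On these rows, the new law has density
$$\mathcal D=\prod_{a,b}P_{ab}^{21I^+_{ab}}\Big/\ \E\prod_{a,b}P_{ab}^{21I^+_{ab}}.$$
By H\"older's inequality,
$$\E\,q^{-5/4}\le(\E'q^{-20})^{1/16}\,(\E\,\mathcal D^{-1/15})^{15/16}.$$
The function $\Lambda(r)=\log\E\prod_bP_{ab}^{r_b}$ is smooth on $(-1/2,\infty)^{2d}$ and vanishes at $0$. We have
$$\log\E\,\mathcal D^{-1/15}=\sum_a\Big(\Lambda\big(-\tfrac{21}{15}I^+_{a\cdot}\big)+\tfrac1{15}\Lambda\big(21I^+_{a\cdot}\big)\Big).$$
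The arguments stay in a compact subset of the domain, since $21/45<1/2$. The linear terms cancel, so the sum is at most $C\sum I_{ab}^2\le C$. This is the first bound.

Watching the walk on $\{x,z\}$ only, we get $\rho_xq(x,z)=\rho_zq(z,x)$. Thus $\rho_x/\rho_z\le1/q(x,z)$. The second bound follows from
$$\rho_x^{-1}=\frac1n\sum_z\frac{\rho_z}{\rho_x},\qquad\rho_x\le\frac1n\sum_z\frac{\rho_x}{\rho_z}.$$

Let $y=y_s$ and $\mathsf G=\sum_{k\ge0}y^{2k}P^k$. Splitting the path at its first visit to $z$ gives $\mathsf G_{xx}\le q(x,z)^{-1}+\mathsf G_{zx}$. Multiply by $q(x,z)\le\rho_z/\rho_x$ and sum over $z$. As $\sum_z\rho_z\mathsf G_{zx}=\rho_x/(1-y^2)$, we obtain
$$\mathsf G_{xx}\le\frac{n+(1-y^2)^{-1}}{\sum_zq(x,z)}\le\frac Cn\sum_zq(x,z)^{-1}.$$
Here we used $1-y^2\ge1/(2N)$ for $s\ge1$. So $\E\,\mathsf G_{xx}^{5/4}\le C$.

Now let $u$ solve $u=\delta_e+y(\Id-\delta_e\delta_e^T)Uu$, and put $\beta=y(Uu)_e$. Then $u_e=1$, $(\Id-yU)u=(1-\beta)\delta_e$ and $1-\beta^2=(1-y^2)|u|^2$. By \eqref{K},
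$$K_e(s)=\frac{1+\beta}{1-\beta}\le\frac4{(1-y^2)|u|^2}.$$
By Theorem \ref{equality}, $u\law\tilde u$, where $\tilde u_e=1$ and $\tilde u_{e'}=y\Psi(\tilde u)_{e'}$ for $e'\ne e$. Consider the sequence of channels crossed by the walk, starting with $e$ at time $0$, and let $T$ be its return time to $e$. Then $\tilde u_{e'}^2$ is the mean number of visits to $e'$ before $T$, a visit at time $k$ having weight $y^{2k}$. Hence
$$(1-y^2)|\tilde u|^2=1-\E[y^{2T}\mid\sigma].$$
The inverse of this number is the total weighted mean number of visits to $e$. It is at most $\mathsf G_{\overline e\,\overline e}$, and the third bound follows.
\end{proof}

The unit vector
$$v_e^*=\sigma_e\sqrt{\rho_{\underline e}/n}$$
satisfies $|v_x^*|^2=\rho_x/n$, and it is fixed by $\Psi$. We extend $\sigma$ and $\rho$ periodically to $\ZZ^d$. The function $f$ below is the invariant density constructed in \cite{Sab13}.

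\begin{lem}\label{local}
There is a positive function $f$ of the i.i.d.\ field $\sigma$ on $\ZZ^d$, with $\E f=1$ and $\E f^{-1}<\infty$, such that $(\sigma,\rho_0)\Rightarrow(\sigma,f(\sigma))$. The histogram of $v^*$ converges in probability to the law $\zeta$ of $\sigma_e\sqrt{mf}$, where $e$ is a uniform channel leaving $0$.
\end{lem}

\begin{proof}
Put $\ell=n^{-1}\sum_x\log\rho_x$. Let $\langle\cdot\rangle_R$ be the average over the box $B_R=\{0,\dots,R-1\}^d$. Let $I$ be the current with divergence $R^{-d}\mathbf 1_{B_R}-1/n$, and put $Y(P)=\sum_{x,z}I_{xz}\log P_{xz}$. The definition of $\check P$ gives
$$2\big(\langle\log\rho\rangle_R-\ell\big)=-Y(P)-Y(\check P).$$
The variable $Y(P)$ is centred, because $I$ is antisymmetric. Its variance is at most $C\sum I_{xz}^2$, because the rows are independent. By Theorem \ref{sabot}, $\check P\law P$. So \eqref{energy} and dominated convergence give
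\begin{equation}\label{logs}
\lim_{R\to\infty}\limsup_{L\to\infty}\E\big(\langle\log\rho\rangle_R-\ell\big)^2=0.
\end{equation}

By Lemma \ref{moments}, the triple $(\sigma,\rho,\ell)$ is tight. Consider a subsequential limit. The field $(\sigma,\rho)$ is stationary, and
$$\E\rho_0=1,\qquad\E\rho_0^{-1}<\infty,\qquad\rho_z=\sum_x\rho_xP_{xz}.$$
The field $f_x=\E[\rho_x\mid\sigma]$ has the same properties. By the Cauchy--Schwarz inequality,
$$\sqrt{\rho_zf_z}\ge\sum_xP_{xz}\sqrt{\rho_xf_x}.$$
By stationarity the two sides have the same mean, so they are equal. Hence $\rho_x/f_x$ takes the same value at all neighbours of $z$, and therefore also at $z$. Thus $\rho_x=\kappa f_x$ for all $x$, with $\kappa$ random. The same argument shows that the fields $f$ of two subsequences are proportional. Their ratio is a shift invariant function of $\sigma$, so it is constant, and equal to $1$.

By the ergodic theorem, $\langle\rho\rangle_R\to\kappa$ almost surely and in $L^1$, and $\langle\log\rho\rangle_R\to\log\kappa+\E\log f_0$. By \eqref{logs}, this second limit equals $\ell$. So $\kappa$ is a function of $\ell$. On the torus, translation invariance and $\sum_x\rho_x=n$ give $\E[\rho_x\varphi(\ell)]=\E\varphi(\ell)$ for every bounded continuous $\varphi$. This passes to the limit, by uniform integrability. Averaging over $B_R$, we get $\E[\kappa\mid\ell]=1$. Hence $\kappa=1$, which proves the first assertion with $f=f_0$.

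Given $\delta>0$, choose a bounded continuous function $f^\delta\ge0$ of finitely many $\sigma_x$, with $\E|f-f^\delta|\le\delta$. Then $\limsup_L\E|\rho_0-f^\delta|\le\delta$. In the definition of $v^*$, replace each $\rho_x$ by the corresponding translate of $f^\delta$. This changes $v^*$ by at most $\delta+o(1)$ in mean square norm. The coordinates of the modified vector have a finite range of dependence, so their empirical distribution obeys the law of large numbers. Let $\delta\to0$.
\end{proof}

\subsection{Deducing Theorem \ref{main}.}
Condition (a) holds because $R_e$ changes the sign of one row of $O_{\underline e}$. By \eqref{K},
$$\frac1N\sum_eK_e(s)\ge\sum_i\frac{2s}{s^2+t_i^2}\ge\frac1s\,\#\{i:t_i\le s\}.$$
So (b) follows from Lemma \ref{moments}.

We turn to (c). Let $y=y_1$ and $u=(\Id-yU)^{-1}c$. The bound \eqref{tJ} used only (a) and (b). Together with \eqref{expand}, it gives $N/|u|=\OP(1)$. Given $U$, the coordinate $u_e$ is centred normal, with variance $K_e(1)/(1-y^2)$. Hence $\E|u_e|^{5/2}\le CN^{5/4}$.

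By Theorem \ref{equality}, we may replace $u$ by the solution of $\tilde u=c+y\Psi(\tilde u)$, where $c$ is independent of $\sigma$. Put $v=\tilde u/|\tilde u|$. Then
\begin{equation}\label{apriori}
v=y\Psi(v)+\frac c{|\tilde u|},\qquad\frac N{|\tilde u|}=\OP(1),\qquad
\frac1N\sum_e|\sqrt Nv_e|^{5/2}=\OP(1).
\end{equation}
In view of Lemma \ref{local}, condition (c) follows from the next lemma.

\begin{lem}
$|v-v^*|\to0$ in probability.
\end{lem}

\begin{proof}
Since $|\Psi(v)|=1$ and $|c|=\OP(\sqrt N)$, we have $|v-\Psi(v)|^2=\OP(1/n)$. Put $h_x=|v_x|/|v_x^*|$, so that $\Psi(v)_e=h_{\underline e}v_e^*$. Put also
$$D_x=|v_x^*||v_x|-\langle v_x^*,v_x\rangle\ge0,\qquad\text{so that}\quad|v_x-h_xv_x^*|^2=2h_xD_x.$$
The variable $\langle v^*,c\rangle$ is standard normal. Hence \eqref{apriori} gives
$$\sum_xD_x=\langle v^*,\Psi(v)-v\rangle
=(1-y)\langle v^*,\Psi(v)\rangle-\frac{\langle v^*,c\rangle}{|\tilde u|}=\OP(1/n).$$
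Now write $(h_{\underline e}-h_{\overline e})v_e^*=(\Psi(v)-v)_e+(v_e-h_{\overline e}v_e^*)$. We obtain
$$\sum_e(v_e^*)^2\,\frac{(h_{\underline e}-h_{\overline e})^2}{1+h_{\overline e}}
\le2|\Psi(v)-v|^2+4\sum_xD_x=\OP(1/n).$$
Let $\Phi_x=h_x/(1+h_x)\in[0,1)$ and $a_{xz}=\rho_xP_{xz}+\rho_zP_{zx}$. Summing over unordered pairs of neighbours, it follows that
\begin{equation}\label{dirichlet}
\frac1n\sum_{x\sim z}a_{xz}(\Phi_x-\Phi_z)^2=\OP(1/n).
\end{equation}

We have $a_{xz}\ge\min(\rho_x,\rho_z)(P_{xz}+P_{zx})$. The variables $P_{xz}$ and $P_{zx}$ are independent beta variables with first parameter $W/2\ge1/2$. So their sum has negative moments of every order less than $1$, in particular of order $10/11$. As $\frac45+\frac{11}{10}=\frac{19}{10}$, Lemma \ref{moments} and H\"older's inequality give $\E\,a_{xz}^{-10/19}\le C$. We use $|\Phi_x-\Phi_z|\le|\Phi_x-\Phi_z|^{20/29}$ and H\"older's inequality again:
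$$\frac1n\sum_{x\sim z}|\Phi_x-\Phi_z|\le
\Big(\frac1n\sum_{x\sim z}a_{xz}(\Phi_x-\Phi_z)^2\Big)^{10/29}
\Big(\frac1n\sum_{x\sim z}a_{xz}^{-10/19}\Big)^{19/29}.$$
By \eqref{dirichlet}, this is $\OP(L^{-10d/29})$. Let $\overline\Phi$ be the mean of $\Phi$. The $\ell^1$ Poincar\'e inequality of the torus gives
$$\frac1n\sum_x|\Phi_x-\overline\Phi|\le\frac{CL}n\sum_{x\sim z}|\Phi_x-\Phi_z|=\OP(L^{1-10d/29}),$$
which tends to $0$ because $d\ge3$.

Define $\overline h$ by $\overline\Phi=\overline h/(1+\overline h)$. By concavity and the Cauchy--Schwarz inequality,
$$\overline h\le\frac1n\sum_xh_x\le\Big(\frac1n\sum_x\rho_x^{-1}\Big)^{1/2}=\OP(1).$$
So $h_{\underline e}-\overline h\to0$ in probability, for a uniform channel $e$. Recall that $\Psi(v)_e=h_{\underline e}v^*_e$ and $|v-\Psi(v)|\to0$. Therefore $\sqrt N(v_e-\overline hv_e^*)\to0$ in probability. The empirical moments of order $5/2$ of $\sqrt Nv$ and $\sqrt Nv^*$ are $\OP(1)$, by \eqref{apriori} and Lemma \ref{moments}. Hence $|v-\overline hv^*|\to0$ in probability. Both $v$ and $v^*$ are unit vectors, so $\overline h\to1$.
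\end{proof}

Theorem \ref{criterion} now applies, with $\zeta$ as in Lemma \ref{local}. The second moment of $\zeta$ is $\E f=1$, so $\E\eta=1$. Since $\lambda^2\eta\law\eta^{-1}$, we get $\lambda^2=\E\eta^{-1}\ge1$. This completes the proof of Theorem \ref{main}.\qed

\begin{rem}
Take logarithms and expectations in $\eta\,\mathcal N^2\law m\sigma_e^2f$, where $\sigma_e^2$ is a beta variable with parameters $1/2$ and $(m-1)/2$. As $\log\lambda=-\E\log\eta$, we obtain
\begin{equation}\label{lambda}
\log\lambda=\frac{\Gamma'(dW)}{\Gamma(dW)}-\log(dW)-\E\log f.
\end{equation}
Thus the limit law of the eigenvalues near $1$ depends on the lattice only through a dilation, which is determined by Sabot's invariant density.
\end{rem}

\end{document}
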